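\documentclass{svjour3}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\norm}[1]{\left\| #1 \right\|}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\dz}[1]{\langle #1 \rangle}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\ty}{\tilde{\mathbf{y}}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\tp}{\tilde{\mathbf{p}}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\artanh}{\operatorname{artanh}}

\smartqed
\begin{document}

\title{The smallest Lebesgue constant of extended Floater-Hormann interpolants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Extended Floater-Hormann interpolants add $d$ nodes on each side of $n+1$ equally
spaced nodes, and they need a rule that supplies values at the added nodes.
Camargo and Mascarenhas showed that the original rule can have a Lebesgue
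constant exponential in $d$. We determine how small this constant can be when all
rules, linear or not, are allowed. For $1 \leq d \leq n$ its infimum is
$\frac{2}{\pi} \ln \min\{n, (n/d)^{3/2}\} + O(1)$. In particular, for
$d \leq n^{1/3}$ no rule beats padding with zeros by more than an additive constant.
More generally, if the weighted added values are at most $e^b$ times the norm of the
data, with $b \geq 1$, then the infimum is
$\frac{2}{\pi} \ln ( n / (1 + \min\{b,d\} \sqrt{d/n}) ) + O(1)$.
Thus, for $d \leq n$, bounded Lebesgue constants require terms exponentially large in
$n$ in the barycentric formula. Finally, when $d/n \to \alpha$ and $n$ is large, the
Lebesgue constant can be exactly one if $\alpha$ exceeds an explicit
threshold $0.9858\ldots$, and it stays away from one if $\alpha$ is below this threshold.
\end{abstract}

\section{Introduction}
For nodes $x_0 < \dots < x_N$ and an integer $1 \leq d \leq N$, Floater and Hormann
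\cite{FH} interpolate the data $y_0,\dots,y_N$ by the rational function
\begin{equation}
\label{fh}
\frac{\sum_{i=0}^{N-d} \lambda_i(t)\, p_i(t)}{\sum_{i=0}^{N-d} \lambda_i(t)},
\qquad \mathrm{with} \qquad
\lambda_i(t) := \frac{(-1)^i}{(t - x_i) \cdots (t - x_{i+d})},
\end{equation}
in which $p_i$ is the Lagrange polynomial of the data at $x_i,\dots,x_{i+d}$.
This interpolant has no real poles, reproduces polynomials of degree $d$, and
approximates $C^{d+2}$ functions with error $O(h^{d+1})$, where $h$ is the mesh size.
At equally spaced nodes its Lebesgue constant is exponential in $d$ \cite{Bos},
because of its behavior near the two ends of the interval.

Klein \cite{Klein} moves these ends away from the data. He adds $d$ {\it outer nodes}
on each side of $n+1$ equally spaced nodes, assigns values to them, and uses (\ref{fh})
for the enlarged set of nodes, but only in the original interval. After an affine change
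of variables the original nodes are $0,\dots,n$, and the interpolant of the extended
vector $\ty = (\tilde y_{-d},\dots,\tilde y_{n+d})$ is (see Section 3 of \cite{CM})
\begin{equation}
\label{bary}
R[\ty](t) := \frac{1}{Q(t)} \sum_{i=-d}^{n+d} \frac{(-1)^i \omega_i \tilde y_i}{t-i},
\qquad \mathrm{with} \qquad
Q(t) := \sum_{i=-d}^{n+d} \frac{(-1)^i \omega_i}{t-i},
\end{equation}
where $\omega_0 = \dots = \omega_n = 1$ and
$\omega_{-k} = \omega_{n+k} = 2^{-d} \sum_{l=k}^d \binom{d}{l}$ for $1 \leq k \leq d$.

Following Camargo and Mascarenhas \cite{CM}, we regard the choice of the outer values
as part of the method. An {\it extension rule} is any map
$Y : \mathbb{R}^{n+1} \to \mathbb{R}^{n+2d+1}$ such that $\ty = Y(\vy)$ has
$\tilde y_j = y_j$ for $0 \leq j \leq n$. We write $r_Y[\vy] := R[Y(\vy)]$,
denote the supremum norm in $[0,n]$ by $\norm{\cdot}$, and define
\[
\Lambda(Y) := \sup_{\norm{\vy}_\infty = 1} \norm{r_Y[\vy]}
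\qquad \mathrm{and} \qquad
A(Y) := \sup_{\norm{\vy}_\infty = 1} \ \max_{-d \leq i \leq n+d} \omega_i \abs{\tilde y_i}.
\]
The first number is the Lebesgue constant, which for linear rules measures the effect
of noise in the data. The second is the size of the coefficients in (\ref{bary}),
and it measures the effect of rounding the outer values.

The bounds on $\Lambda(Y)$ that we know of concern particular rules. Klein's estimate
$\norm{R[\ty]} \leq (2 + \ln(n+2d)) \norm{\ty}_\infty$ in \cite{BK,Klein} is
a logarithmic bound on $\Lambda(Y)$ when the outer values are no larger than the data.
This is the case for periodic continuation (see \cite{Camargo}) and for padding with zeros.
It is not the case for the Taylor extrapolation proposed in \cite{Klein}: the main theorem
of \cite{CM} shows that $\Lambda(Y)$ grows exponentially with $d$ when this
extrapolation has degree $d$ and uses $d+1$ nodes at each end. The same article shows that
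rounding errors in the outer values are a further source of instability.
Later work improves the conditioning by changing the rational functions. Mason \cite{Mason}
blends extra polynomials of low degree at the ends, and Themistoclakis and Van Barel
\cite{TVB} raise the $\lambda_i$ to a power and obtain the bound $C d\, 2^d$, which is
independent of $n$.

This article keeps (\ref{bary}) and asks how much can be gained by choosing $Y$ in
the best possible way. We prove that, uniformly for $1 \leq d \leq n$ and
$1 \leq b \leq \infty$,
\begin{equation}
\label{main}
\inf_{A(Y) \leq e^b} \Lambda(Y) = \frac{2}{\pi} \ln L + O(1),
\qquad \mathrm{where} \qquad
L := \frac{n}{1 + \min\{b,d\} \sqrt{d/n}}.
\end{equation}
The lower bound holds for all rules, with no assumption of linearity, locality or
accuracy, and the upper bound is attained by a linear rule. For $b = \infty$ there is
no restriction on $Y$, and (\ref{main}) becomes
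\begin{equation}
\label{mainfree}
\inf_Y \Lambda(Y) =
\begin{cases}
\ \frac{2}{\pi} \ln n + O(1) & \mathrm{for} \ 1 \leq d \leq n^{1/3}, \\[0.1cm]
\ \frac{3}{\pi} \ln (n/d) + O(1) & \mathrm{for} \ n^{1/3} \leq d \leq n.
\end{cases}
\end{equation}
Therefore, the first $n^{1/3}$ pairs of outer nodes are worth at most an additive
constant. After that the optimal constant decreases with $d$, whereas Klein's bound and
the lower bound in \cite{CM} both increase. Equation (\ref{mainfree}) remains true if we
consider only linear rules which extrapolate exactly all polynomials of degree up to
$\sqrt{n/32}$.

Equation (\ref{main}) also shows that the two kinds of error studied in \cite{CM}
are in conflict. In order to bring the Lebesgue constant down to
$\frac{2}{\pi} \ln n - s$, with $s$ larger than an absolute constant, we need
$\ln A(Y)$ at least of order $e^{\pi s/2} \sqrt{n/d}$. At the extreme of this
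trade-off there is a second threshold. If $d/n \to \alpha$ and $n$ is large, then there
are linear rules with nonnegative cardinal functions and $\Lambda(Y) = 1$ when
$\alpha > \alpha_* = 0.9858\ldots$, while $\Lambda(Y)$ stays away from one for all
rules when $\alpha < \alpha_*$.

The idea of reducing Lebesgue constants by means of surplus degrees of freedom is
classical. Fej\'er \cite{Fejer} obtained positive interpolation operators by doubling
the degree of the polynomials, and Erd\H{o}s, Kro\'o and Szabados \cite{EKS} studied
degree $(1+\epsilon)n$. Szabados \cite{Szabados} proved a lower bound of order
$\ln(n/(m+1))$ for degree $n+m$. An upper bound of this form with coefficient $2/\pi$,
for Chebyshev nodes, is Proposition 5.1 of Yang \cite{Yang}, and Olevskii and Ulanovskii
\cite{OU} have related estimates for bandlimited functions. From this literature we take
the device of multiplying the cardinal functions by a localizing kernel. The use of local
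Bernstein inequalities to bound Lebesgue constants from below is also known, see Tao
\cite{Tao}. These results do not cover (\ref{bary}), in which the surplus consists of
$2d$ partial fractions whose poles crowd the ends of the interval. Our task is to show
that, in the middle of the interval, such fractions with residues at most $e^b$ are worth
about $\min\{b,d\}\sqrt{d/n}$ polynomial degrees, and that their greater flexibility
near the ends changes the answer only by $O(1)$.

Section \ref{sec_form} presents two lemmas that describe what these partial fractions can
and cannot do. Section \ref{sec_lower} proves the lower bound in (\ref{main}) and applies
it to rounding errors. Section \ref{sec_upper} constructs the rules that attain this bound
and discusses their convergence, and Section \ref{sec_one} is about the threshold
$\alpha_*$. The letter $C$ denotes positive absolute constants, which may change from
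line to line, and subscripts indicate dependence on a parameter. We have not optimized
these constants, and we do not present our rules as practical algorithms.

\section{The barycentric form and the role of the outer nodes}
\label{sec_form}
Let $I := \{-d,\dots,-1\} \cup \{n+1,\dots,n+d\}$ be the set of outer nodes and let
$\cG$ be the real span of the functions $1/(t-i)$ with $i \in I$. We can write
(\ref{bary}) as
\begin{equation}
\label{split}
R[\ty] = \frac{S_{\vy} + g}{Q},
\qquad \mathrm{with} \qquad
S_{\vy}(t) := \sum_{j=0}^n \frac{(-1)^j y_j}{t-j},
\end{equation}
where $g \in \cG$ has residue $(-1)^i \omega_i \tilde y_i$ at $i$. Since
$\omega_i \neq 0$, choosing the outer values is the same as choosing $g$.
We denote the distance from $t$ to the integers by $\dz{t}$, and put
\[
\delta(t) := \min\{t, n-t\}
\qquad \mathrm{and} \qquad
\xi(t) := 4t(n-t)/n^2 .
\]
In $[0,n]$ we have $0 \leq \xi \leq 1$, $\abs{\xi'} \leq 4/n$ and $\delta \geq n\xi/4$.
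The first lemma describes the denominator in (\ref{split}).

\begin{lemma}
\label{lem_q}
For $n, d \geq 1$ and $t \in [0,n]$,
\[
\frac{1}{Q(t)} = \frac{\sin \pi t}{\pi (1 + \rho(t))},
\qquad \mathrm{where} \qquad
\abs{\rho(t)} \leq \frac{1}{2\pi(1 + \delta(t))}
\]
and $\| \rho^{(m)} \| \leq C\, 2^{-d}$ for $m = 0,1,2$. In particular,
$\dz{t}/C \leq 1/\abs{Q(t)} \leq C \dz{t}$.
\end{lemma}

For $1 \leq d \leq n$ and $1 \leq b \leq \infty$, the number $L$ in (\ref{main}) satisfies
$1/2 \leq L \leq n$. We write $\beta := \min\{b,d\}$ and define the local length scale
\[
\ell(t) := 10^{-5} L\, \xi(t)^{3/2}.
\]
This function vanishes at $0$ and $n$, and $\abs{\ell'} \leq 6 \cdot 10^{-5}$.
Therefore, for $0 < a < n$,
\begin{equation}
\label{slow}
\abs{t-a} \leq 10\, \ell(a)
\quad \Longrightarrow \quad
0 < t < n \ \ \mathrm{and} \ \ \abs{\ell(t)/\ell(a) - 1} \leq 10^{-3}.
\end{equation}
The next lemma says that $g$ cannot oscillate on this scale near its weighted maximum.

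\begin{lemma}
\label{lem_rigid}
Let $1 \leq d \leq n$ and $1 \leq b \leq \infty$, and let $g \in \cG$ have residues
of absolute value at most $e^b$. Suppose that
$U := \norm{\xi^2 g} = \xi(t^*)^2 \abs{g(t^*)} \geq 1$, with $t^* \in (0,n)$.
If $\abs{t - t^*} \leq 10\, \ell(t^*)$, then $g(t)$ has the sign of $g(t^*)$ and
$U \leq 2\, \xi(t)^2 \abs{g(t)}$.
\end{lemma}

In the opposite direction, $\cG$ contains good approximations to functions that oscillate
slowly. To state this, we define
\[
\sigma_k := \frac{2\sqrt{k(n+k)}}{n+2k} \in (0,1)
\]
and, for $\eta > 0$, we let $\Gamma_\eta$ be the ellipse with foci $0$ and $n$ and semiaxes
$\frac{n}{2}\cosh \eta$ and $\frac{n}{2} \sinh \eta$. Its length is at most
$\pi n \cosh\eta$ and its distance to $[0,n]$ is $\frac{n}{2}(\cosh \eta - 1)$.

\begin{lemma}
\label{lem_approx}
Let $K \subset \{1,\dots,\min\{d,n\}\}$ and $\Sigma := \sum_{k \in K} \sigma_k$, and
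suppose that $\Sigma \tanh 2\eta \geq 1$. If $f$ is entire and real on the real line,
then there is $g \in \cG$, with poles only at the points $-k$ and $n+k$ for $k \in K$,
such that
\[
\| (f-g)^{(m)} \| \leq C_\eta\, n^{4m}\, e^{-\Sigma \tanh 2\eta} \max_{\Gamma_\eta} \abs{f}
\qquad \mathrm{for} \ m = 0,1,2.
\]
\end{lemma}

The rest of this section proves these lemmas. Lemma \ref{lem_rigid} comes from a Bernstein
inequality. Sharp inequalities of this kind in terms of the location of the poles are in
\cite{BE,KNT}, but we need one that also takes the size of the residues into account.
Lemma \ref{lem_approx} uses the Chebyshev-Markov rational functions \cite{BE} and the
contour integral for interpolation with prescribed poles \cite{Walsh}.

\subsection{Proof of Lemma \ref{lem_q}}
By the definition of the $\omega_i$, for any function $F$,
\begin{equation}
\label{euler}
\sum_{i=-d}^{n+d} (-1)^i \omega_i F(i)
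= 2^{-d} \sum_{l=0}^d \binom{d}{l} \sum_{i=-l}^{n+l} (-1)^i F(i).
\end{equation}
We take $F(i) = 1/(t-i)$ and use the identities
\[
\sum_{i \in \mathbb{Z}} \frac{(-1)^i}{t-i} = \frac{\pi}{\sin \pi t}
\qquad \mathrm{and} \qquad
\sum_{k > l} \frac{(-1)^{k-1}}{t+k} = \int_0^1 \frac{(-x)^l x^t}{1+x}\, dx
\]
to obtain
\[
Q(t) = \frac{\pi}{\sin \pi t} + E(t) - (-1)^n E(n-t),
\qquad
E(t) := \int_0^1 \left( \frac{1-x}{2} \right)^{d} \frac{x^t}{1+x}\, dx.
\]
Thus $\rho(t) = (E(t) - (-1)^n E(n-t)) \sin(\pi t)/\pi$. The lemma follows because,
for $t \geq 0$,
\[
0 < E(t) \leq \frac{1}{2} \int_0^1 (1-x) x^t dx \leq \frac{1}{4(1+t)}
\]
and $|E^{(m)}(t)| \leq 2^{-d} \int_0^1 \abs{\ln x}^m dx = 2^{-d} m!$. \qed

\subsection{The growth of rational functions away from $[0,n]$}
Let $D$ be the complement of $[0,n]$ in the Riemann sphere. The function
$v(z) := \sqrt{z/(z-n)}$ maps $D$ conformally onto the right half plane, and
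$v(n-z) = 1/v(z)$. For $a \in I \cup \{\infty\}$ we define
\[
\phi_a(z) := \frac{v(z) - v(a)}{v(z) + v(a)}
\qquad \mathrm{and} \qquad
J(z) := \frac{1}{2} \left( v(z) + \frac{1}{v(z)} \right).
\]
These functions are analytic in $D$, where $\abs{\phi_a} < 1$ and $\re J > 0$. The only
zero of $\phi_a$ is a simple one at $a$. Moreover, $\abs{\phi_a} \to 1$ at the points of
$[0,n]$ and $\re J \to 0$ at the points of $(0,n)$.

Let $u$ be a rational function whose finite poles are simple and lie in $I' \subset I$,
and suppose that $u(z) = O(z^m)$ at infinity, with $m \geq 0$. The maximum principle
yields the Bernstein-Walsh inequality
\begin{equation}
\label{bw}
\abs{u(z)} \abs{\phi_\infty(z)}^m \prod_{i \in I'} \abs{\phi_i(z)} \leq \norm{u}
\qquad \mathrm{for} \ z \in D.
\end{equation}

We need three facts about the factors in (\ref{bw}). First, with $x = 2z/n - 1$ we have
$\xi = 1 - x^2$, $1/\phi_\infty = x + \sqrt{x^2-1}$ and $J = x/\sqrt{x^2-1}$.
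Hence $\abs{\phi_\infty} = e^{-\eta}$ on $\Gamma_\eta$, and
\begin{equation}
\label{derivs}
\abs{\phi_\infty'(z)/\phi_\infty(z)} = \frac{2}{n} \abs{\xi(z)}^{-1/2}
\qquad \mathrm{and} \qquad
\abs{J'(z)} = \frac{2}{n} \abs{\xi(z)}^{-3/2}.
\end{equation}
Second, $\abs{\phi_{n+k}(z)} = \abs{\phi_{-k}(n-z)}$ and, for $k \leq n$,
\begin{equation}
\label{phibound}
\frac{1}{\abs{\phi_{-k}(z)}} = \frac{\abs{v(z) + v(-k)}^2}{\abs{v(z)^2 - v(-k)^2}}
\leq \frac{2 \left( \abs{z}(n+k) + k \abs{z-n} \right)}{n \abs{z+k}}
\leq 6\, \frac{\abs{z} + k}{\abs{z+k}}.
\end{equation}
Third, $v(n+k) = 1/v(-k)$ and $J(-k) = 1/\sigma_k$ imply that
$\phi_{-k}\phi_{n+k} = (\sigma_k J - 1)/(\sigma_k J + 1)$, so that
\begin{equation}
\label{pair}
-\ln \abs{\phi_{-k}\, \phi_{n+k}} = \artanh \frac{2 \sigma_k \re J}{1 + \sigma_k^2 \abs{J}^2}.
\end{equation}

\subsection{Proof of Lemma \ref{lem_rigid}}
Put $u := \xi^2 g$, and let $Z$ be the union of the half disc
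$\{\abs{z} \leq 2d, \ \re z \leq 0\}$ and its image under $z \mapsto n-z$. The poles of
$g$ are interior to $Z$ and $u(z) = O(z^3)$ at infinity. Therefore,
\[
\psi := \ln \abs{u\, \phi_\infty^3 / U}
\]
is subharmonic in $D \setminus Z$. Its upper limit is at most zero at the points of $[0,n]$.

Let $z \in \partial Z \setminus \{0,n\}$. Either $\abs{z} = 2d$ or $\re z \geq 0$, and in
both cases $\abs{z+k} \geq (\abs{z}+k)/3$ for $1 \leq k \leq d$. The same holds with
$n-z$ in place of $z$. This leads to two bounds on $\psi(z)$. By (\ref{bw}) and
(\ref{phibound}), $\psi(z) \leq 2d \ln 18 \leq 9d$. By the hypothesis on the residues,
\[
\abs{\xi(z) g(z)} \leq \frac{4 \abs{z} \abs{z-n}}{n^2}\, 3 d\, e^b
\left( \frac{1}{\abs{z}} + \frac{1}{\abs{z-n}} \right) \leq 60\, e^b ,
\]
and since $\abs{\xi(z)} \leq 24$ and $U \geq 1$ we get
$\psi(z) \leq b + \ln 1440 \leq 9b$. Thus $\psi(z) \leq 9\beta$.

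For $z \neq 0$ in the left half disc, $v(z)^{-2} = 1 - n/z$ has positive real part and
modulus at least $n/(2d)$. Hence $\re (1/v) \geq \frac12 \sqrt{n/d}$ and
$\re J \geq \frac14 \sqrt{n/d}$ there. The last inequality also holds in the right half
disc, because $J(n-z) = J(z)$. The maximum principle now shows that
\begin{equation}
\label{majorant}
\psi \leq 36\, \beta \sqrt{d/n}\, \re J \qquad \mathrm{in} \ D \setminus Z.
\end{equation}

Fix $t \in (0,n)$ and consider the disc with center $t$ and radius
$\Delta := L \xi(t)^{3/2}/576$. Since $\Delta \leq \delta(t)/2$, this disc does not
meet $Z$, and $\abs{\xi(z)} \geq \xi(t)/4$ in it. Integrating (\ref{derivs}) along
vertical segments that start on the real axis, we find that in this disc
\[
-\ln \abs{\phi_\infty} \leq \frac{4\Delta}{n\, \xi(t)^{1/2}}
\qquad \mathrm{and} \qquad
\re J \leq \frac{16 \Delta}{n\, \xi(t)^{3/2}}.
\]
By (\ref{majorant}), in the same disc,
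\[
\ln \abs{u/U} \leq \left( 12 + 576\, \beta \sqrt{d/n} \right) \frac{\Delta}{n\, \xi(t)^{3/2}} \leq 1,
\]
and Cauchy's estimate gives $\abs{u'(t)} \leq eU/\Delta \leq U/(60\, \ell(t))$.
This holds for all $t \in (0,n)$. In view of (\ref{slow}), it follows that
$\abs{u(t) - u(t^*)} \leq U/2$ when $\abs{t - t^*} \leq 10\, \ell(t^*)$. \qed

\subsection{Proof of Lemma \ref{lem_approx}}
Let $B := \prod_{k \in K} \phi_{-k}\phi_{n+k}$ and $T := (B + 1/B)/2$. Replacing $v$ by
$-v$ turns $B$ into $1/B$. Thus $T$ is a real rational function of $v^2$, and hence of $z$.
It satisfies $\norm{T} \leq 1$, it is finite at infinity, its poles are simple and are the
points $-k$ and $n+k$ with $k \in K$, and $1/T = 2B/(1+B^2)$ is analytic in $D$.

Since $(J-1)/(J+1) = \phi_\infty^2$, on $\Gamma_\eta$ we have
\[
\frac{2 \re J}{1 + \abs{J}^2}
= \frac{\abs{J+1}^2 - \abs{J-1}^2}{\abs{J+1}^2 + \abs{J-1}^2} = \tanh 2\eta.
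\]
Equation (\ref{pair}) then gives $\abs{B} \leq e^{-\Sigma \tanh 2\eta} \leq 1/e$, and
$\abs{1/T} \leq 3 e^{-\Sigma \tanh 2\eta}$ on $\Gamma_\eta$. Define
\[
g(t) := \frac{1}{2\pi \mathrm{i}} \oint_{\Gamma_\eta}
\frac{T(z) - T(t)}{z-t}\, \frac{f(z)}{T(z)}\, dz.
\]
By the partial fraction expansion of $T$, the first quotient in the integrand is a linear
combination of the functions $1/((z-a)(t-a))$, where $a$ ranges over the poles of $T$.
The integrand is therefore regular even if some pole lies on $\Gamma_\eta$, and $g$ has the
required form. It is real by symmetry. For $t \in [0,n]$, Cauchy's formula yields
\[
f(t) - g(t) = T(t) \Phi(t),
\qquad \mathrm{with} \qquad
\Phi(t) := \frac{1}{2\pi \mathrm{i}} \oint_{\Gamma_\eta} \frac{f(z)\, dz}{T(z)(z-t)},
\]
and $\Phi$, $\Phi'$ and $\Phi''$ are bounded by
$C_\eta e^{-\Sigma \tanh 2\eta} \max_{\Gamma_\eta} \abs{f}$ in $[0,n]$.

It remains to check that $\norm{T'} \leq Cn^4$ and $\norm{T''} \leq Cn^8$. Let
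$G(t) := \prod_{k \in K} (t+k)(n+k-t)$. Both $G$ and $TG$ are polynomials of degree at most
$2n$. In an interval of length one contained in $[0,n]$ we have
$\abs{TG} \leq \max G \leq (n+1)^2 \min G$. By Markov's inequality in that interval, the
$m$th derivatives of $G$ and $TG$ are at most $(8n^2)^m (n+1)^2 \min G$ there. The bounds
follow from $T'G = (TG)' - TG'$ and $T''G = (TG)'' - 2T'G' - TG''$. \qed

\section{The lower bound for arbitrary extension rules}
\label{sec_lower}
This section shows that a single data vector defeats all admissible choices of the outer
values.

\begin{theorem}
\label{thm_lower}
Let $1 \leq d \leq n$ and $1 \leq b \leq \infty$, and let $L$ be as in (\ref{main}).
There is $\vy \in \{-1,0,1\}^{n+1}$, with $\norm{\vy}_\infty = 1$, such that
\[
\norm{R[\ty]} \geq \frac{2}{\pi} \ln L - C
\]
for every extension $\ty$ of $\vy$ with $\omega_i \abs{\tilde y_i} \leq e^b$ for all $i$.
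In particular, $\Lambda(Y) \geq \frac{2}{\pi} \ln L - C$ for every extension rule with
$A(Y) \leq e^b$.
\end{theorem}

Before the proof, we explain what this theorem says about rounding errors. The outer values
are stored as floating point numbers, so a stable implementation of (\ref{bary}) must
at least tolerate a small relative error in one of them.

\begin{corollary}
\label{cor_round}
Let $1 \leq d \leq n$ and $\kappa \geq 1$. Suppose that, whenever $\norm{\vy}_\infty = 1$
and $\epsilon > 0$ is small, multiplying any one outer entry of $Y(\vy)$ by $1 + \epsilon$
changes (\ref{bary}) by at most $\kappa \epsilon$ in $[0,n]$. Then
\[
\Lambda(Y) \geq \frac{2}{\pi} \ln \frac{n}{1 + \sqrt{d/n}\, \ln (6 \kappa d)} - C.
\]
\end{corollary}

Indeed, the change at $t = 1/2$ caused by perturbing $\tilde y_{-k}$ is
$\epsilon\, \omega_{-k} \abs{\tilde y_{-k}}$ divided by $(k + 1/2) \abs{Q(1/2)}$, and this
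divisor is at most $6d$ by Lemma \ref{lem_q}. The right end is analogous. Thus
$A(Y) \leq 6\kappa d$ and Theorem \ref{thm_lower} applies.

For example, suppose that $Y$ is linear and that (\ref{bary}) is backward stable in the
sense of \cite{Higham} and of Section 5 in \cite{CM}, so that each perturbation above can
be attributed, at each $t$, to relative perturbations of at most $n^\gamma \epsilon$ in
$\vy$, for a fixed $\gamma \geq 0$. We can then take $\kappa = n^\gamma \Lambda(Y)$.
Either $\Lambda(Y) \geq n$ or $\kappa \leq n^{\gamma+1}$. In both cases, for $n \geq 3$,
$\Lambda(Y) \geq \frac{2}{\pi} \ln (n/\ln n) - C_\gamma$ for all $d \leq n$, and
$\Lambda(Y) \geq \frac{2}{\pi} \ln n - C_\gamma$ for $d \leq n/\ln^2 n$. For such rules
the logarithmic growth in Klein's bound cannot be improved. This conclusion is about formula
(\ref{bary}), and not about other ways of evaluating the same rational function.

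\subsection{Proof of Theorem \ref{thm_lower}}
We may assume that $L \geq 10^6$, because $\norm{R[\ty]} \geq \norm{\vy}_\infty$.
We build data for which $S_{\vy}$ has peaks of both signs, of height about
$2\ln \ell(t)$, at distances of order $\ell(t)$ from each other. By Lemma \ref{lem_rigid},
a large $g$ would reinforce one of these peaks.

{\it The data.} We split $\{0,\dots,n\}$ into consecutive blocks, from left to right, and
define signs $s_j$. Let $a$ be the first node not yet used. If $\ell(a) < 1$, then $\{a\}$
is a block and $s_a := 0$. Otherwise we put $p := \lfloor \ell(a) \rfloor$ and form the
{\it long block} $\{a,\dots,a+4p-1\}$, with $s_j := 1$ at its first $p$ and last $p$ nodes
and $s_j := -1$ at the $2p$ nodes in the middle. By (\ref{slow}), $[a,a+4p] \subset (0,n)$,
and in this interval $p/2 \leq \ell \leq 2p+1$. We take $y_j := (-1)^j s_j$, so that
\[
S(t) := S_{\vy}(t) = \sum_{j=0}^n \frac{s_j}{t-j}.
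\]

{\it Distant blocks.} The signs in a long block add up to zero, and their partial sums are
at most $p$ in absolute value. If $t$ is outside the convex hull of the block, then summation
by parts bounds the contribution of the block to $S(t)$ by the integral of
$2\ell(x)/(x-t)^2$ over this hull. Since $\xi(x) \leq \xi(t) + 4\abs{x-t}/n$ and $L \leq n$,
\[
\ell(x) \leq 2 \ell(t) + \abs{x-t}^{3/2}/\sqrt{n}
\qquad \mathrm{for} \ x,t \in [0,n].
\]
Therefore, the blocks whose hulls are at distance at least $\Delta$ from $t$ contribute
to $S(t)$, in absolute value, at most
\begin{equation}
\label{tail}
\int_{x \in [0,n], \ \abs{x-t} \geq \Delta} \frac{2 \ell(x)}{(x-t)^2}\, dx
\leq \frac{8 \ell(t)}{\Delta} + 8.
\end{equation}

{\it The peaks.} To each long block we associate the points
$\tau_+ := a + p - 1/2$ and $\tau_- := a + 3p - 1/2$. With
$H_p := \sum_{i=1}^p 1/(i - 1/2)$, the contribution of this block to $S(\tau_+)$ is
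\[
H_p + H_{2p} - (H_{3p} - H_{2p}) \geq 2H_p \geq 2 \ln(2p+1),
\]
and by symmetry its contribution to $S(\tau_-)$ is the opposite number. The other blocks
are at distance at least $p + 1/2 \geq \ell(\tau_\pm)/2$, and (\ref{tail}) gives
\begin{equation}
\label{peak}
\pm S(\tau_\pm) \geq 2 \ln \ell(\tau_\pm) - 24.
\end{equation}
If $\ell(t) \geq 2$, then $\ell(\lfloor t \rfloor) \geq 1$ and $\lfloor t \rfloor$ is in a
long block. By (\ref{slow}), the points $\tau_\pm$ of this block satisfy
\begin{equation}
\label{near}
\abs{\tau_\pm - t} \leq 4p \leq 5\, \ell(t).
\end{equation}
This applies to $t = n/2$, and so $\norm{\vy}_\infty = 1$.

Now let $r = (S+g)/Q$ be the interpolant of an extension as in the statement. We may assume
that $\norm{r} \leq \frac{2}{\pi} \ln L$. At a half integer $\tau \in (0,n)$, Lemma
\ref{lem_q} and the inequalities $\delta \geq n\xi/4$ and $\ln L \leq n/e$ yield
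\begin{equation}
\label{half}
\abs{S(\tau) + g(\tau)} \leq \left( \pi + \frac{1}{2(1 + \delta(\tau))} \right) \norm{r}
\leq \pi \norm{r} + \frac{1}{\xi(\tau)}.
\end{equation}

{\it The function $g$ is bounded.} We claim that $U := \norm{\xi^2 g} \leq C$. We may assume
that $U \geq 1$ and take $t^*$ as in Lemma \ref{lem_rigid}. There are two cases.

If $\ell(t^*) \geq 2$, then (\ref{near}) shows that Lemma \ref{lem_rigid} applies at both
points $\tau_\pm$ of the block containing $\lfloor t^* \rfloor$. Take $\tau = \tau_+$ if
$g(t^*) > 0$ and $\tau = \tau_-$ otherwise. By (\ref{peak}) and (\ref{half}),
\[
2 \ln \ell(\tau) - 24 + \abs{g(\tau)} \leq 2 \ln L + 1/\xi(\tau).
\]
Since $2\ln \ell(\tau) = 2 \ln L + 3 \ln \xi(\tau) - 10 \ln 10$, we get
$\abs{g(\tau)} \leq C/\xi(\tau)$, and $U \leq 2\xi(\tau)^2 \abs{g(\tau)} \leq C$.

If $\ell(t^*) < 2$, then there is $\tau$ with
$\abs{\tau - t^*} \leq \ell(t^*)/4 \leq \dz{\tau}$. At most two blocks have hulls at distance
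less than one from $\tau$. If such a block is long, then $p \leq 2$, by (\ref{slow}) and the
bound on $\ell'$. These blocks therefore have at most $16$ nodes in all, and (\ref{tail})
with $\Delta = 1$ gives $\abs{S(\tau)} \leq C/\ell(\tau)$. Lemma \ref{lem_q} gives
$\abs{Q(\tau)} \leq C/\ell(\tau)$. Since $g = Qr - S$,
\[
U \leq 2 \xi(\tau)^2 \abs{g(\tau)} \leq C\, \frac{\xi(\tau)^2 \ln L}{\ell(\tau)}
\leq C\, \frac{\ln L}{L} \leq C,
\]
and the claim is proved.

{\it Conclusion.} Let $\tau$ be the point $\tau_+$ of the block containing
$\lfloor n/2 \rfloor$. By (\ref{near}) and (\ref{slow}), $\xi(\tau) \geq 1/2$. Hence
$\abs{g(\tau)} \leq 4U \leq C$, and (\ref{peak}) and (\ref{half}) give
\[
\pi \norm{r} + 2 \geq S(\tau) - \abs{g(\tau)} \geq 2 \ln L - C.
\]
This proves Theorem \ref{thm_lower}. \qed

\section{Linear rules that attain the lower bound}
\label{sec_upper}
Let $\cP_\mu$ be the space of real polynomials of degree at most $\mu$, with the norm
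$\norm{\cdot}$. For a polynomial $p$ we write $\vp := (p(0),\dots,p(n))$ and
$\tp := (p(-d),\dots,p(n+d))$. We say that $Y$ is {\it exact in $\cP_\mu$} if
$Y(\vp) = \tp$ for all $p \in \cP_\mu$. In this case $r_Y$ reproduces the polynomials of
degree at most $\min\{\mu,d\}$.

\begin{theorem}
\label{thm_upper}
Let $1 \leq d \leq n$ and $1 \leq b \leq \infty$, and let $L$ be as in (\ref{main}).
\begin{itemize}
\item[(i)] There is a linear rule $Y$ with $\Lambda(Y) \leq \frac{2}{\pi} \ln L + C$ and
$\norm{Y(\vy)}_\infty \leq e^b$ for $\norm{\vy}_\infty = 1$.
\item[(ii)] For each integer $0 \leq \mu \leq \sqrt{n/32}$ there is a linear rule $Y'$
which is exact in $\cP_\mu$, with $\Lambda(Y') \leq \frac{2}{\pi} \ln L + C$ and
$\norm{Y'(\vy)}_\infty \leq 6e^b + 5 e^{4\mu\sqrt{d/n}}$ for $\norm{\vy}_\infty = 1$.
\end{itemize}
\end{theorem}

Since $\omega_i \leq 1$, item (i) and Theorem \ref{thm_lower} prove (\ref{main}). They also
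show that (\ref{main}) remains true if we remove the weights from the definition of $A(Y)$.

Item (ii) shows that we need not give up accuracy. To see this, rescale the original nodes
to $[0,1]$ and take $\mu = \lfloor \sqrt{n/32} \rfloor$. Fix $d$ and a function $f$ of class
$C^{2d+3}$ near $[0,1]$. By Jackson's theorem, $f$ is within $O(n^{-d-3/2})$ of a polynomial
of degree $\mu$ in a slightly larger interval. By exactness, item (ii) and Klein's estimate,
the interpolant given by $Y'$ differs by $O(n^{-d-3/2} \ln n)$ from the one that uses the
true values of $f$ at the outer nodes. Its error is thus $O(h^{d+1})$, the full order of
(\ref{fh}). For functions which are only continuous we have the following result.

\begin{corollary}
\label{cor_conv}
Let $1 \leq d_n \leq n$. There are linear rules $Y_n$, with parameters $n$ and $d_n$, whose
interpolants converge uniformly to $f$ for every $f \in C[0,1]$ if and only if
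$\liminf d_n/n > 0$. For any such rules, $\liminf n^{-1} \ln A(Y_n) > 0$.
\end{corollary}

In fact, convergence implies that $\Lambda(Y_n)$ is bounded, by the Banach-Steinhaus
theorem. Theorem \ref{thm_lower} with $b = \max\{1, \ln A(Y_n)\}$ then shows that $L$ is
bounded, so that $\min\{b,d_n\}$ is at least of order $n$. Conversely, if
$\liminf d_n/n > 0$, then item (ii) with $b = \infty$ provides uniformly bounded operators
which reproduce polynomials of degrees tending to infinity.

\subsection{Proof of item (i) in Theorem \ref{thm_upper}}
We use the outer nodes to replace $1/(t-j)$ in $S_{\vy}$ by a kernel that decays faster
beyond a distance $\lambda$ of order $L$.

{\it The kernel.} Let $\nu \leq d/2$ be a positive integer and suppose for now that
\[
m := \frac{\nu}{9} \sqrt{d/n} \geq 2.
\]
Put $\lambda := n/m$ and, for $0 \leq j \leq n$, consider the entire functions
\[
\Psi(z) := \frac{\sin (z/\lambda)}{z/\lambda}
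\qquad \mathrm{and} \qquad
f_j(z) := \frac{\Psi(z-j) - 1}{z-j}.
\]
We have $\norm{f_j} \leq 1/\lambda = m/n$. On $\Gamma_1$ we have $\abs{\im z} \leq 0.6n$ and
$\abs{z-j} \geq n/4$, so that $\abs{f_j} \leq 8 e^{0.6m}/n$ there.

Let $q := \lfloor d/(2\nu) \rfloor \geq d/(4\nu)$. The sets
\[
K_s := \{ s + iq \ : \ 0 \leq i < \nu \}, \qquad \mathrm{for} \ s = 1,\dots,q,
\]
are disjoint subsets of $[1,\nu q] \subset [1,d/2]$. Since $\sigma_k \geq \sqrt{k/n}$ for
$k \leq n/2$, and $\nu \geq 2$,
\[
\sum_{k \in K_s} \sigma_k \geq \sqrt{\frac{q}{n}}\, \sum_{i=0}^{\nu-1} \sqrt{i}
\geq \sqrt{\frac{d}{4\nu n}}\ \frac{2}{3} \left( \frac{\nu}{2} \right)^{3/2} \geq m.
\]
As $\tanh 2 > 0.9$, Lemma \ref{lem_approx} with $K = K_s$ and $\eta = 1$ yields
$g_{j,s} \in \cG$ with $\norm{f_j - g_{j,s}} \leq C/n$. In particular,
$\norm{g_{j,s}} \leq Cm/n$. We define $Y$ by choosing in (\ref{split})
\begin{equation}
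\label{rule}
g := \sum_{j=0}^n (-1)^j y_j\, \frac{1}{q} \sum_{s=1}^q g_{j,s}.
\end{equation}
This rule is linear and, since $1/Q$ is bounded,
\begin{equation}
\label{localized}
\abs{ r_Y[\vy](t) - \frac{1}{Q(t)} \sum_{j=0}^n (-1)^j y_j \frac{\Psi(t-j)}{t-j} }
\leq C \norm{\vy}_\infty .
\end{equation}

{\it The outer values.} Apply (\ref{bw}) and (\ref{phibound}) to $g_{j,s}$, with exponent
zero for $\phi_\infty$, and let $z$ tend to the pole $-(s+iq)$ along the real axis. For
$z < 0$ we have $1/\abs{\phi_{n+k}(z)} \leq 6$. The residue of $g_{j,s}$ at this pole is
therefore at most
\[
\norm{g_{j,s}} \frac{36^\nu (2\nu q)^\nu}{q^{\nu-1}\, i!\, (\nu-1-i)!}
\leq \norm{g_{j,s}}\, q\, \frac{144^\nu \nu^\nu}{(\nu-1)!}
\leq C\, \frac{m}{n}\, q\, \nu\, (144 e)^\nu
\]
in absolute value, and the same bound holds at the poles to the right of $n$. The sets $K_s$
are disjoint, so the average over $s$ in (\ref{rule}) removes the factor $q$. Moreover,
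$\omega_{-k} = \omega_{n+k} \geq 1/2$ for $k \leq d/2$, the other outer values are zero, and
$m \leq \nu$. It follows that there is an absolute constant $C_0 \geq 2$ such that
\[
\norm{Y(\vy)}_\infty \leq C \nu^2 (144e)^\nu \norm{\vy}_\infty \leq e^{C_0 \nu} \norm{\vy}_\infty.
\]

We now choose $\nu := \lfloor \beta/C_0 \rfloor \leq d/2$. If the corresponding $m$ is at
least $2$, we use the rule above. Otherwise we pad with zeros, and then (\ref{localized})
holds with $\Psi := 1$; in this case we put $\lambda := n$. In both cases
$\norm{Y(\vy)}_\infty \leq e^b$ for $\norm{\vy}_\infty = 1$. Since
$\beta \sqrt{d/n} \leq C_0 (9m + 1)$, we also have in both cases
\begin{equation}
\label{psi}
1 \leq \lambda \leq CL, \qquad
\abs{\Psi(x)} \leq \min\{1, \lambda/\abs{x}\}
\qquad \mathrm{and} \qquad
\abs{x \Psi'(x)} \leq 2
\end{equation}
for real $x$ with $0 < \abs{x} \leq n$.

{\it The Lebesgue constant.} Let $\norm{\vy}_\infty = 1$, let $t \in (0,n)$ not be a node,
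and put $X := 1 + \delta(t)$. By Lemma \ref{lem_q}, the two nodes adjacent to $t$ contribute
at most $C$ to the quotient in (\ref{localized}). By (\ref{psi}), the sum of
$\abs{\Psi(t-j)/(t-j)}$ over the other nodes on one side of $t$ is at most $\ln \lambda + C$.
On the side of the nearest endpoint it is also at most $\ln X + C$. Lemma \ref{lem_q} gives
$\pi/\abs{Q(t)} \leq 1 + 1/(5X)$, and therefore
\[
\abs{r_Y[\vy](t)} \leq \frac{1}{\pi} \left( 1 + \frac{1}{5X} \right) W + C,
\qquad \mathrm{with} \qquad
W := \ln \lambda + \ln \min\{\lambda, X\}.
\]
Let $w := \max\{0, \ln(\lambda/X)\}$. Then $W = 2\ln \lambda - w$ and
$W \leq 2 \ln X + w$. Hence $W/(5X) \leq 1 + w$, and
\[
\Lambda(Y) \leq \frac{2}{\pi} \ln \lambda + C \leq \frac{2}{\pi} \ln L + C.
\]
This proves item (i). The same computation shows that padding with zeros has Lebesgue
constant at most $\frac{2}{\pi} \ln n + C$ for every $d$. \qed

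\subsection{Proof of item (ii) in Theorem \ref{thm_upper}}
Markov's inequality gives $\norm{p'} \leq 8\mu^2 \norm{p}/n \leq \norm{p}/4$ for
$p \in \cP_{2\mu}$. Let $V : C[0,n] \to \cP_{2\mu}$ be the de la Vall\'ee Poussin operator,
that is, the average of the partial sums of degrees $\mu,\dots,2\mu$ of the Chebyshev series.
It has norm at most $3$ and is the identity in $\cP_\mu$. Let $\Pi \vy$ be the piecewise
linear interpolant of $\vy$. Since $\norm{p - \Pi \vp} \leq \norm{p'}/2$, the operator
$Mp := V(p - \Pi \vp)$ has norm at most $3/8$ in $\cP_{2\mu}$. Therefore,
\[
P := (1 - M)^{-1} V \Pi \ : \ \mathbb{R}^{n+1} \to \cP_{2\mu}
\]
has norm at most $5$. For $p \in \cP_\mu$ we have $V\Pi \vp = (1-M)p$, and so $P\vp = p$.

With $Y$ as in item (i), we define
\[
Y'(\vy) := Y(\vy - \vp) + \tp, \qquad \mathrm{where} \ p := P\vy .
\]
This is a linear extension rule, and it is exact in $\cP_\mu$. For $i \in I$,
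\[
1/\abs{\phi_\infty(i)} \leq \left( \sqrt{1 + d/n} + \sqrt{d/n} \right)^2 \leq e^{2\sqrt{d/n}},
\]
and (\ref{bw}) gives $\abs{p(i)} \leq e^{4\mu\sqrt{d/n}} \norm{p}$. This proves the bound on
$\norm{Y'(\vy)}_\infty$. Since
\[
r_{Y'}[\vy] = r_Y[\vy] - r_Y[\vp] + R[\tp],
\]
it suffices to bound the last two terms by $C\norm{p}$ at each $t \in (0,n)$ which is not
a node.

For $r_Y[\vp]$ we use (\ref{localized}). The two nodes adjacent to $t$ contribute at most
$C\norm{p}$. On each side of $t$, the other nodes give an alternating sum of consecutive
values of $F(x) := p(x)\Psi(t-x)/(t-x)$. This sum is at most $\sup \abs{F} + \int \abs{F'}$,
both taken over the $x \in [0,n]$ with $\abs{x-t} \geq 1$. In this set $\abs{F} \leq \norm{p}$.
Bernstein's inequality $\abs{p'(x)} \leq 2\mu \norm{p}/\sqrt{x(n-x)}$, the bound
$2\mu \leq \sqrt{n}$ and (\ref{psi}) yield
\[
\abs{F'(x)} \leq \left( \frac{x^{-1/2} + (n-x)^{-1/2}}{\abs{x-t}} + \frac{3}{(x-t)^2} \right) \norm{p}.
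\]
The integral of the right hand side is at most $C\norm{p}$, because in this set
$x^{-1/2}/\abs{x-t}$ is at most $x^{-1/2}$ for $x \leq 1$ and at most
$x^{-3/2} + \abs{x-t}^{-3/2}$ for $x \geq 1$, and similarly for $n-x$. Thus
$\norm{r_Y[\vp]} \leq C\norm{p}$.

For $R[\tp]$ we take instead $F(x) := (p(t) - p(x))/(t-x)$. Then $F \in \cP_{2\mu}$,
$\norm{F} \leq \norm{p'} \leq \norm{p}$, and $Q(t)(p(t) - R[\tp](t))$ is the left hand side
of (\ref{euler}). By Taylor's formula, the operators
$\nabla_{\pm} H(x) := H(x) - H(x \pm 1)$ have norm at most $e^{1/4} - 1 < 1/3$ in
$\cP_{2\mu}$. Hence $H := (2 - \nabla_-)^{-1} F$ satisfies $\norm{H} \leq \norm{p}$ and
$F(x) = H(x) + H(x-1)$. The inner sum in (\ref{euler}) telescopes to
$(-1)^{n+l} H(n+l) + (-1)^l H(-1-l)$, and so
\[
Q(t) \left( p(t) - R[\tp](t) \right)
= 2^{-d} \left( (-1)^n (\nabla_+^d H)(n) + (\nabla_-^d H)(-1) \right).
\]
As $(\nabla_-^d H)(-1) = ((1 - \nabla_-)\nabla_-^d H)(0)$, the right hand side is at most
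$\norm{p}$ in absolute value. Since $1/Q$ is bounded, $\norm{R[\tp]} \leq C\norm{p}$. \qed

\section{The Lebesgue constant when $d$ is proportional to $n$}
\label{sec_one}
By (\ref{mainfree}), the smallest Lebesgue constant is bounded when $d$ is proportional
to $n$. It is never less than one, and we now find the ratio $d/n$ at which it reaches this
value. The function
\[
\Theta(\alpha) := \lim_{n \to \infty} \frac{4}{n} \sum_{1 \leq k \leq \alpha n} \sigma_k
= \int_0^\alpha \frac{8 \sqrt{s(1+s)}}{1+2s}\, ds
= 4 \sqrt{\alpha(1+\alpha)} - 2 \arccos \frac{1}{1+2\alpha}
\]
is increasing, with $\Theta(0) = 0$ and $\Theta(1) = 3.19\ldots$, and we define
$\alpha_* = 0.9858\ldots$ by $\Theta(\alpha_*) = \pi$.

\begin{theorem}
\label{thm_one}
Fix $\alpha > 0$.
\begin{itemize}
\item[(i)] If $\alpha > \alpha_*$, then for all sufficiently large $n$ and all
$d \geq \alpha n$ there is a linear rule with $r_Y[\vy] = \sum_{j=0}^n y_j c_j$, where the
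functions $c_j$ are nonnegative in $[0,n]$ and add up to one. In particular, $\Lambda(Y) = 1$.
\item[(ii)] If $\alpha < \alpha_*$, then there is $\epsilon_\alpha > 0$ such that
$\Lambda(Y) \geq 1 + \epsilon_\alpha$ for all sufficiently large $n$, all
$1 \leq d \leq \alpha n$ and all extension rules, linear or not.
\end{itemize}
\end{theorem}

For instance, when $d = n$ is large there is a linear rule whose interpolants never leave
the range of the data, and there is no such rule when $d = \lfloor 0.98 n \rfloor$ is large.
The reason for the threshold is that near the middle of the interval the functions in $\cG$
behave as entire functions of exponential type $\Theta(\alpha)$, and type $\pi$ is needed
to double the zeros of a cardinal function. We make no claim about the case
$\alpha = \alpha_*$.

\subsection{Proof of item (i) in Theorem \ref{thm_one}}
We may assume that $\alpha \leq 1$. In this proof we call a quantity {\it negligible} if it
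is at most $e^{-cn}$ in absolute value for large $n$, where $c > 0$ and the meaning of large
depend only on $\alpha$. A function is negligible if it and its first two derivatives are
uniformly negligible in $[0,n]$. Negligible quantities remain so when multiplied by powers
of $n$. Our model is the classical Hermite basis for the integers,
\[
\chi_j(t) := \frac{\sin^2 \pi t}{\pi^2 (t-j)^2}
\qquad \mathrm{and} \qquad
\hat\chi_j(t) := (t-j) \chi_j(t).
\]
At integers $i$ we have $\chi_j(i) = \hat\chi_j'(i) = \delta_{ij}$ and
$\chi_j'(i) = \hat\chi_j(i) = 0$. These functions and their first two derivatives are
uniformly bounded, and $\sum_{j \in \mathbb{Z}} \chi_j = 1$.

Since $\Theta(\alpha) > \pi$, we can fix a small $\eta > 0$ such that
\[
\frac{\Theta(\alpha)}{4} \tanh 2\eta > \frac{\pi}{2} \sinh \eta .
\]
For $0 \leq j \leq n$, the entire functions
\[
f_j(z) := \frac{\sin \pi z}{\pi (z-j)^2} - \frac{(-1)^j}{z-j}
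\qquad \mathrm{and} \qquad
\hat f_j(z) := \frac{\sin \pi z}{\pi (z-j)}
\]
are bounded by $C_\eta \exp(\frac{\pi n}{2} \sinh \eta)$ on $\Gamma_\eta$. For
$K = \{1,\dots,\lfloor \alpha n \rfloor\}$ we have $\Sigma = (\Theta(\alpha)/4 + o(1))\, n$,
and Lemma \ref{lem_approx} yields $g_j, \hat g_j \in \cG$ such that $g_j - f_j$ and
$\hat g_j - \hat f_j$ are negligible.

Let $\mathcal{V}$ be the linear space of all the functions $R[\ty]$. By (\ref{split}) and
Lemma \ref{lem_q}, it contains
\begin{align*}
u_j & := \frac{1}{Q} \left( \frac{(-1)^j}{t-j} + g_j \right)
= \frac{1}{1+\rho} \left( \chi_j + \frac{\sin \pi t}{\pi} (g_j - f_j) \right), \\
\hat u_j & := \frac{\hat g_j}{Q}
= \frac{1}{1+\rho} \left( \hat\chi_j + \frac{\sin \pi t}{\pi} (\hat g_j - \hat f_j) \right).
\end{align*}
The function $\rho$ is negligible because $d \geq \alpha n$, and hence so are
$u_j - \chi_j$ and $\hat u_j - \hat\chi_j$. Consider the matrix of order $2n+2$ formed by
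the values and first derivatives of the $u_j$ and $\hat u_j$ at $0,\dots,n$. It differs from
the identity by a matrix with negligible entries, so for large $n$ it has an inverse with
the same property.

Therefore, for $1 \leq j \leq n$ there is $c_j \in \mathcal{V}$ such that $c_j - \chi_j$ is
negligible and has double zeros at all the nodes $0,\dots,n$. Taylor's formula at the nearest
node and the inequality $\abs{\sin \pi t} \geq 2\dz{t}$ give, for $t \in [0,n]$,
\[
\abs{c_j(t) - \chi_j(t)} \leq e^{-cn} \dz{t}^2
\qquad \mathrm{and} \qquad
\chi_j(t) \geq \frac{4 \dz{t}^2}{\pi^2 n^2},
\]
where the second inequality also holds for $j = 0$. Thus $c_1,\dots,c_n$ are nonnegative for
large $n$. The constant $1$ is in $\mathcal{V}$, and so is $c_0 := 1 - \sum_{j=1}^n c_j$.
For large $n$,
\[
c_0(t) \geq 1 - \sum_{j=1}^n \chi_j(t) - n e^{-cn} \dz{t}^2
\geq \chi_0(t) - n e^{-cn} \dz{t}^2 \geq 0.
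\]
Finally, write $c_j = R[\tilde{\mathbf{c}}_j]$. Since $c_j(i) = \delta_{ij}$ for
$0 \leq i,j \leq n$, the map $Y(\vy) := \sum_{j=0}^n y_j \tilde{\mathbf{c}}_j$ is an extension
rule with the required properties. \qed

\subsection{Proof of item (ii) in Theorem \ref{thm_one}}
Suppose the contrary. Then there is a sequence of rules with $n \to \infty$,
$d \leq \alpha n < n$ and $\Lambda(Y) \to 1$, and we may assume that $\Lambda(Y) \leq 2$.
Let $a := \lfloor n/2 \rfloor$ and let $r$ be the interpolant of the data with $y_a = -1$ and
$y_j = 1$ for $j \neq a$. The constant $1$ has the form (\ref{bary}), with all
$\tilde y_i = 1$. Thus there is $g \in \cG$ such that
\begin{equation}
\label{spike}
1 - r(t) = \frac{2(-1)^a}{Q(t)} \left( \frac{1}{t-a} + g(t) \right),
\end{equation}
and Lemma \ref{lem_q} shows that $\abs{g(t)} \leq C/\dz{t}$ in $[0,n]$.

We claim that $U := \norm{\xi^2 g} \leq C$. If $U \geq 1$, apply Lemma \ref{lem_rigid} with
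$b = \infty$ at a point $\tau$ such that
$\abs{\tau - t^*} \leq \frac14 \min\{\ell(t^*), 2\} \leq \dz{\tau}$. By (\ref{slow}) and
$L \geq 1/2$ we have $\dz{\tau} \geq \xi(\tau)^{3/2}/C$, and so
$U \leq 2\xi(\tau)^2 \abs{g(\tau)} \leq C$.

Now let $z = a + \zeta$, with $\zeta$ nonreal and in a fixed bounded set. Then
$\xi(z) \to 1$, and integrating (\ref{derivs}) along vertical segments gives
$\abs{\phi_\infty(z)} \to 1$ and $\re J(z) \leq (2 + o(1)) \abs{\im \zeta}/n$, uniformly in
$\zeta$. By (\ref{pair}),
\[
-\sum_{i \in I} \ln \abs{\phi_i(z)}
\leq (1 + o(1))\, \frac{4 \abs{\im \zeta}}{n} \sum_{k=1}^d \sigma_k
\leq \Theta(\alpha) \abs{\im \zeta} + o(1).
\]
Inequality (\ref{bw}) for $u = \xi^2 g$ then yields
\[
\abs{g(a + \zeta)} \leq C \exp \left( \Theta(\alpha) \abs{\im \zeta} + o(1) \right),
\]
and by continuity this also holds for real $\zeta$. By Montel's theorem, a subsequence of the
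functions $g(a + \zeta)$ converges locally uniformly to an entire function $g_\infty$, which
is real on the real line and satisfies
$\abs{g_\infty(\zeta)} \leq C e^{\Theta(\alpha) \abs{\im \zeta}}$.

For real $\zeta$, Lemma \ref{lem_q} gives $(-1)^a/Q(a+\zeta) \to \sin(\pi \zeta)/\pi$.
Moreover, $1 - r \geq 1 - \Lambda(Y)$, which tends to zero. Passing to the limit in
(\ref{spike}), we obtain
\[
\frac{\sin \pi \zeta}{\pi \zeta} \left( 1 + \zeta g_\infty(\zeta) \right) \geq 0
\qquad \mathrm{for} \ \zeta \in \mathbb{R} \setminus \mathbb{Z}.
\]
The first factor changes sign at each nonzero integer, so the second vanishes there.
Thus $\zeta (1 + \zeta g_\infty(\zeta))$ is an entire function of exponential type at most
$\Theta(\alpha) < \pi$ which vanishes at all the integers. By Carlson's theorem
(see Chapter 9 of \cite{Boas}), such a function is identically zero. This is impossible,
because its derivative at $\zeta = 0$ is one. \qed

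\end{document}
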